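\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\title{A characterization of the Hanson--Wright inequality for bounded
Hilbert-valued kernels of i.i.d.\ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
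\newcommand{\op}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\hs}[1]{\norm{#1}_{\mathrm{HS}}}
\newcommand{\scal}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\maketitle

\begin{abstract}
We study degenerate weighted $U$-statistics of order two, with real weights and
a fixed bounded kernel with values in a separable Hilbert space. We show that
the Hanson--Wright inequality holds for all weights and all i.i.d.\ samples if
and only if the Schur multiplier norms of the $k\times k$ submatrices of the
kernel are $O(\log k)$. For arbitrary independent samples, these norms have to
be bounded. Both facts come from upper and lower bounds for the best constant
in the $L^p$ form of the inequality. We then show that the spatial sign
satisfies the inequality for i.i.d.\ data with absolute constants, and that
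Kendall's kernel misses it by a factor of exact order $\log p$. We also give an
application to permutation statistics.
\end{abstract}

\section{A Hanson--Wright inequality for Hilbert-valued weighted $U$-statistics}

\subsection{Definition of weighted $U$-statistics}

Let $(S,\mathcal S)$ be a measurable space, $\Hi\neq\ens0$ a real separable
Hilbert space and $h\colon S^2\to\Hi$ a measurable function such that
$\norm h_\infty:=\sup_{x,y}\norm{h(x,y)}_{\Hi}$ is finite. No symmetry is
assumed. For finite signed measures $\rho$ and $\rho'$, we write
$h(\rho,\rho')=\iint h\,d\rho\,d\rho'$. Given independent $S$-valued random
variables $\xi_1,\dots,\xi_N$ with laws $\mu_1,\dots,\mu_N$ and a real
$N\times N$ matrix $A=(a_{ij})$ with zero diagonal, we put
\begin{equation}\label{eq:def_U}
 U_n=\sum_{i,j=1}^n a_{ij}\,h\pr{\delta_{\xi_i}-\mu_i,\delta_{\xi_j}-\mu_j},
 \qquad n\leq N.
\end{equation}
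This is the term of order two in the Hoeffding decomposition of
$\sum a_{ij}h(\xi_i,\xi_j)$, and it is the whole sum when $h$ is degenerate. We
denote by $\op\cdot$, $\hs\cdot$ and $\norm\cdot_*$ the operator,
Hilbert--Schmidt and nuclear norms of a matrix, and by $\norm\cdot_p$ the $L^p$
norm of a random variable. The letters $c$ and $C$ stand for positive absolute
constants which may change from line to line.

\citet[Theorem~1.2 and Corollary~2.5]{Gir} proved exponential inequalities for
Hilbert-valued weighted $U$-statistics of i.i.d.\ data. In the present setting,
they amount to
\begin{equation}\label{eq:Gir}
 \norm{U_N}_p\leq Cp\norm h_\infty\hs A,\qquad p\geq2.
\end{equation}
The factor $p$ cannot be lowered in a bound which involves only $\hs A$.
However, for $h(x,y)=xy$ on $[-1,1]^2$, the inequality of \citet{HW}, in the
form given by \citet{RV}, is much stronger: with $K$ independent of $p$ and $A$,
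\begin{equation}\label{eq:HW}
 \norm{U_N}_p\leq K\pr{\sqrt p\hs A+p\op A}.
\end{equation}
Up to an absolute factor in $K$, the validity of \eqref{eq:HW} for all $p\geq2$
is equivalent to
\begin{equation*}
 \PP\pr{\norm{U_N}_{\Hi}>x}\leq
 2\exp\pr{-\min\ens{\frac{x^2}{K^2\hs A^2},\frac x{K\op A}}},\qquad x>0.
\end{equation*}
We determine the bounded kernels for which \eqref{eq:Gir} can be improved to
\eqref{eq:HW}, and the size of the loss for all the others.

Let us recall what is known. For a real bounded kernel and i.i.d.\ data,
Theorem~3.3 of \citet{GLZ} gives \eqref{eq:HW} with two more terms:
$p^2\max|a_{ij}|$, and $p^{3/2}$ times the largest Euclidean norm of a row or
column of $A$. \citet{AL} obtained inequalities of this type in Hilbert spaces.
For kernels which are inner products, the Hanson--Wright inequality was proved
by \citet{CY}. More generally, if $h$ is real, symmetrization and a conditional
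use of the classical inequality give \eqref{eq:HW} with $K$ of the order of the
largest Schur multiplier norm of a matrix $(h(x_i,y_j))_{i,j\leq N}$. This
quantity grows with $N$ even for the Wilcoxon kernel $\sgn(x-y)$. The same
obstacle appears in the work of \citet{ZXDH} on permutation statistics, whose
bound contains the norm of an entrywise product unless the kernel is positive
semidefinite.

Our setting is narrower than that of \citet{Gir}, who allows any order,
operator weights and unbounded kernels. We do not treat these extensions.

\subsection{Upper and lower bounds for the best constant}

The Schur multiplier norm of a real matrix $M$ is
$\gamma(M)=\max\ens{\op{M\circ B}:\op B\leq1}$, where $\circ$ is the entrywise
product. Its properties are recalled in Appendix~\ref{app:Schur}.

\begin{Definition}
A submatrix of $h$ is a finite matrix $\pr{\scal{h(x_i,y_j)}w}_{i,j}$, where
$\norm w_{\Hi}\leq1$ and the points $x_i,y_j\in S$ need not be distinct. We
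denote by $\gamma_k(h)$ the supremum of $\gamma(M)$ over the $k\times k$
submatrices $M$ of $h$. For a real $p\geq1$ and an integer $L\geq1$, we let
\begin{equation*}
 \Lambda_{p,L}(h)=\max_{1\leq k\leq\kappa(p,L)}\frac{\gamma_{Lk}(h)}{\log(ek)},
\end{equation*}
where $\kappa(p,L)$ is the largest integer $k\geq1$ such that
$Lk\log(ek)\leq p$, and $\kappa(p,L)=1$ if $p<L$.
\end{Definition}

The parameter $L$ will be the number of distinct laws in the sample. Thus $L=1$
for i.i.d.\ data and $L=2$ for a sample with one change point. Let $K_{p,L}(h)$
be the smallest $K$ such that \eqref{eq:HW} holds, for the given $p$, for all
$N$, all $A$ and all independent samples with at most $L$ distinct laws. We
define $K_p(h,\mu)$ in the same way for i.i.d.\ samples of a given law $\mu$.

\begin{Theorem}\label{thm:main}
Let $h\colon S^2\to\Hi$ be bounded and measurable, $L\geq1$ and $p\geq2$. If
there are at most $L$ distinct laws among $\mu_1,\dots,\mu_N$, then for each
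$A$,
\begin{equation}\label{eq:upper}
 \Big\lVert\max_{n\leq N}\norm{U_n}_{\Hi}\Big\rVert_p
 \leq C\pr{\sqrt p\norm h_\infty\hs A+p\,\Lambda_{p,L}(h)\op A}.
\end{equation}
Moreover, if $p\geq L$, then
\begin{equation}\label{eq:two_sided}
 c\,\Lambda_{p,L}(h)\leq K_{p,L}(h)+\norm h_\infty\leq C\,\Lambda_{p,L}(h).
\end{equation}
\end{Theorem}

\begin{Theorem}\label{thm:char}
For a bounded measurable $h\colon S^2\to\Hi$, the following are equivalent:
\begin{enumerate}
 \item[(i)] $\sup_{p\geq2}K_{p,1}(h)<\infty$, that is, the Hanson--Wright
 inequality holds with the same constant for all weights and all i.i.d.\
 samples;
 \item[(ii)] $\sup_{p\geq2}K_p(h,\mu)<\infty$ for each law $\mu$;
 \item[(iii)] $\sup_{k\geq1}\gamma_k(h)/\log(ek)<\infty$.
\end{enumerate}
The inequality holds with the same constant for all weights and all independent
samples if and only if $\sup_{k\geq1}\gamma_k(h)<\infty$.
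\end{Theorem}

The logarithm has a simple origin. To exploit a $k\times k$ submatrix, $2k$
observations have to take prescribed values. For i.i.d.\ data this has
probability about $\exp(-2k\log k)$, while the gain is about
$k\gamma_k(h)\op A$. The substance of \eqref{eq:upper} is that no other
behaviour of the sample does better.

The term $\norm h_\infty$ in \eqref{eq:two_sided} is needed because $U_N=0$
when $h(x,y)=f(x)+g(y)$. Note also that \eqref{eq:two_sided} concerns the worst
weights and laws for each kernel. We do not claim that \eqref{eq:upper} can be
reversed for each $A$.

Finally, $\norm h_\infty\leq\gamma_k(h)\leq\sqrt k\norm h_\infty$, so that
$\Lambda_{p,1}(h)$ always lies between $\norm h_\infty$ and
$C\norm h_\infty\sqrt p\,(\log p)^{-3/2}$. The latter order is attained by any
$\pm1$-valued kernel which has a Hadamard submatrix of each size $2^r$.

\section{Applications}\label{sec:appl}

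\subsection{Spatial sign}

Let $S=\Hi$ and $h_{\mathrm{sp}}(x,y)=(x-y)/\norm{x-y}_{\Hi}$, with
$h_{\mathrm{sp}}(x,x)=0$. This kernel is a motivating example in \citet{Gir},
and for $\Hi=\R$ it is the Wilcoxon kernel. It lies exactly at the threshold of
Theorem~\ref{thm:char}.

\begin{Corollary}\label{cor:sign}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ with values in $\Hi$, let $A$ be
antisymmetric and let $v=\hs A^2+\sum_i(\sum_ja_{ij})^2$. Then for each $x>0$,
\begin{equation}\label{eq:sign}
 \PP\pr{\Big\lVert\sum_{i<j}a_{ij}h_{\mathrm{sp}}(\xi_i,\xi_j)
 \Big\rVert_{\Hi}>x}
 \leq C\exp\pr{-c\min\ens{\frac{x^2}v,\frac x{\op A}}}.
\end{equation}
Moreover, $c\log(eL)\leq1+K_{p,L}(h_{\mathrm{sp}})\leq C\log(eL)$ for
$p\geq\max\ens{2,L}$.
\end{Corollary}

For example, let $O$ be the Kronecker product of a Hadamard matrix of size
$N/4$ with $\pr{\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}}$, and let
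$A=\pr{\begin{smallmatrix}0&O\\-O^\top&0\end{smallmatrix}}$. Then $v=N^2/2$ and
$\op A=\sqrt N$. By \eqref{eq:sign}, the statistic exceeds $xN$ in norm with
probability at most $Ce^{-cx^2}$ for all $x\leq\sqrt N$. In comparison,
\eqref{eq:Gir} gives $Ce^{-cx}$. For $\Hi=\R$, the inequality of \citet{GLZ}
gives Gaussian decay up to order $N^{1/4}$, and the conditional argument
mentioned above gives it up to order $\sqrt N/\log N$.

\subsection{Kendall's kernel}

For $x,y\in\R^d$, let $h_d(x,y)=\prod_{l=1}^d\sgn(x_l-y_l)$. The case $d=2$ is
the kernel of Kendall's tau.

\begin{Corollary}\label{cor:Kendall}
Let $d\geq2$ and let $\mu$ be the uniform law on $[0,1]^d$. There are positive
constants $c_d$, $C_d$ and $p_d$ such that for $p\geq p_d$,
\begin{equation*}
 c_d(\log p)^{d-1}\leq K_p(h_d,\mu)\leq K_{p,1}(h_d)\leq C_d(\log p)^{d-1}.
\end{equation*}
\end{Corollary}

Thus the Hanson--Wright inequality fails for Kendall's kernel, even under the
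usual null hypothesis of independent continuous coordinates.

\subsection{Permutation statistics}

We regard a real $N\times N$ matrix $B=(b_{kl})$ as a kernel on
$\ens{1,\dots,N}$, so that $\norm B_\infty=\max|b_{kl}|$.

\begin{Corollary}\label{cor:perm}
Let $A$ and $B$ be real $N\times N$ matrices, with arbitrary diagonals, such
that each row and each column of $A$ sums to zero. Let $\pi$ be a uniform random
permutation and $Y=\sum_{i,j}a_{ij}b_{\pi(i)\pi(j)}$. Then for $p\geq2$,
\begin{equation*}
 \norm{Y-\E Y}_p\leq C\pr{\sqrt p\norm B_\infty\hs A+p\,\Lambda_{p,1}(B)\op A}.
\end{equation*}
\end{Corollary}

For $\norm B_\infty\leq1$, Theorem~1.1 of \citet{ZXDH} is a Hanson--Wright
inequality for $Y$ in which
$\max_\sigma\op{(a_{ij}b_{\sigma(i)\sigma(j)})}$, the maximum being over
permutations, is added to $\op A$. They remove this term when $B$ is positive
semidefinite, in which case $\gamma_k(B)\leq1$. Corollary~\ref{cor:perm} removes
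it as soon as $\gamma_k(B)\leq C\log(ek)$ for all $k$. This includes weighted
counts of inversions, $b_{kl}=\sgn(k-l)$, for which the extra term can be of
order $\op A\log N$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}

The proof has three steps. We first bound the nuclear norm of the matrix of
means produced by changing the laws $\mu_i$, when the total relative entropy of
the change is at most $t$. This is the main step, and the one where the
logarithm is gained. We then condition a two-sample statistic on being large,
as in the method of \citet{Mar}, and split it into two martingale terms and a
term covered by the first step. Decoupling and Doob's inequality finish the
proof.

We assume that $\norm h_\infty=1$, fix $L$, and write $\gamma_k=\gamma_k(h)$ and
$\Lambda_t=\Lambda_{t,L}(h)$. For $t\geq1$ and $\kappa=\kappa(t,L)$, we have
\begin{equation}\label{eq:kappa}
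 t<L(\kappa+1)\log(e(\kappa+1)).
\end{equation}
If $s\geq1$ and $\kappa<k\leq\kappa(st,L)$, then \eqref{eq:kappa} gives
$k\leq s(\kappa+1)\leq2s\kappa$, hence $\gamma_{Lk}\leq3s\gamma_{L\kappa}$ by
\eqref{eq:blocks}. Therefore
\begin{equation}\label{eq:regular}
 \Lambda_{st}\leq3s\Lambda_t,\qquad s,t\geq1.
\end{equation}
Relative entropy is denoted by $D(\nu\mid\mu)$.

\begin{Proposition}\label{prop:nuclear}
Let $t\geq1$, and let $\nu_1,\dots,\nu_N$ be probability measures such that
$\sum_iD(\nu_i\mid\mu_i)\leq t$. For $\norm w_{\Hi}\leq1$, the matrix
$T=\pr{\scal{h(\nu_i-\mu_i,\nu_j-\mu_j)}w}_{i,j\leq N}$ satisfies
$\norm T_*\leq Ct\Lambda_t$.
\end{Proposition}

\begin{proof}
Let $f_i=d\nu_i/d\mu_i-1$ and $\Phi(u)=(1+u)\log(1+u)-u$, so that
$\sum_i\int\Phi(f_i)\,d\mu_i\leq t$. We use the elementary bounds
$\Phi(u)\geq u^2/3$ for $|u|\leq1$ and $\Phi(u)\geq\frac u2\log(1+u)$ for
$u\geq0$.

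\emph{Decomposition into levels.} Let $\kappa=\kappa(t,L)$ and
$k_\ell=2^{2^\ell-1}$, $\ell\geq0$. Then
\begin{equation}\label{eq:levels}
 \log(ek_\ell)\leq2^\ell\quad(\ell\geq0),\qquad
 \log(1+k_{\ell-1})\geq2^\ell/4\quad(\ell\geq1).
\end{equation}
Let $m\geq1$ be the first index such that $k_m>\kappa$. We partition
$[-1,\infty)$ into $E_0=[-1,1]$, $E_\ell=(k_{\ell-1},k_\ell]$ for $0<\ell<m$,
and $E_m=(k_{m-1},\infty)$. Put
\begin{equation*}
 f_i^\ell=f_i\mathbf 1_{\ens{f_i\in E_\ell}},\qquad
 t_\ell=\sum_i\int\Phi(f_i^\ell)\,d\mu_i,\qquad
 n_\ell=L\min\ens{k_\ell,\kappa}.
\end{equation*}
We have $\sum_\ell t_\ell\leq t$, and $\gamma_{n_\ell}\leq2^\ell\Lambda_t$ by
\eqref{eq:levels}. For $\ell\geq1$, the masses
$b_i^\ell=\int f_i^\ell\,d\mu_i$ satisfy
\begin{equation}\label{eq:masses}
 0\leq b_i^\ell\leq1,\qquad\sum_ib_i^\ell\leq8\cdot2^{-\ell}t_\ell,
\end{equation}
because $0\leq f_i^\ell\leq d\nu_i/d\mu_i$ and $\Phi(u)\geq2^\ell u/8$ on
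$E_\ell$.

\emph{Sampling.} We claim that for each $\ell\leq m$ there are random signed
measures $\rho_1^\ell,\dots,\rho_N^\ell$, all carried by the same random set of
at most $n_\ell$ points, such that
\begin{equation}\label{eq:claim}
 \E\rho_i^\ell=f_i^\ell\mu_i,\qquad
 \sum_i\E|\rho_i^\ell|^2\leq136\cdot2^{-\ell}t_\ell.
\end{equation}
Here $|\rho|$ is the sum of the absolute values of the weights of $\rho$. We use
Maurey's empirical method \citep{Pis81}: if $z_1,\dots,z_k$ are i.i.d.\ with law
$\lambda$, $u$ is bounded and $\rho=k^{-1}\sum_su(z_s)\delta_{z_s}$, then
\begin{equation}\label{eq:Maurey}
 \E\rho=u\lambda,\qquad
 \E|\rho|^2\leq\pr{\int|u|\,d\lambda}^2+\frac1k\int u^2\,d\lambda.
\end{equation}

For $\ell<m$, we draw $k_\ell$ points from each of the distinct laws. We define
$\rho_i^\ell$ with $u=f_i^\ell$ and the points drawn from $\lambda=\mu_i$, so
that indices with the same law share their points. If $\ell=0$, the bound in
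\eqref{eq:Maurey} is at most $6\int\Phi(f_i^0)\,d\mu_i$. If $0<\ell<m$, it is at
most $2b_i^\ell$, since $f_i^\ell\leq k_\ell$.

For $\ell=m$, let $b=\sum_ib_i^m$, which we may assume positive. As
$\kappa+1\leq k_m$, \eqref{eq:kappa} and \eqref{eq:levels} give
$t\leq2L\kappa2^m$. Hence $b\leq16L\kappa$ by \eqref{eq:masses}. We draw
$n_m=L\kappa$ points from $\lambda=b^{-1}\sum_if_i^m\mu_i$. To define
$\rho_i^m$, we take for $u$ the density of $f_i^m\mu_i$ with respect to
$\lambda$, which lies in $[0,b]$. The bound in \eqref{eq:Maurey} is then at most
$17b_i^m$. In all cases, \eqref{eq:claim} follows, using \eqref{eq:masses} when
$\ell\geq1$.

\emph{Summation over the levels.} We have $T=\sum_{\ell,r\leq m}T^{\ell,r}$,
where $T^{\ell,r}_{ij}=\scal{h(f_i^\ell\mu_i,f_j^r\mu_j)}w$. Let
$(\tilde\rho_j^r)_j$ be a copy of $(\rho_j^r)_j$ independent of
$(\rho_i^\ell)_i$. Then $T^{\ell,r}$ is the expectation of the matrix
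$\widehat T=\pr{\scal{h(\rho_i^\ell,\tilde\rho_j^r)}w}_{i,j}$.

The two supports define a submatrix $M$ of $h$ with at most $n_\ell$ rows and
at most $n_r$ columns. By Lemma~\ref{lem:selection}, only the smaller dimension
matters:
\begin{equation*}
 \gamma(M)\leq4\gamma_{n_{\min\ens{\ell,r}}}
 \leq4\cdot2^{\min\ens{\ell,r}}\Lambda_t.
\end{equation*}
By \eqref{eq:gamma}, $M_{xy}=\scal{u_x}{v_y}$ for vectors of length at most
$\gamma(M)^{1/2}$. Thus $\widehat T_{ij}$ is the inner product of
$\int u_x\,d\rho_i^\ell(x)$ and $\int v_y\,d\tilde\rho_j^r(y)$. The inequality
$\norm{XX'}_*\leq\hs X\hs{X'}$ yields
\begin{equation*}
 \lVert\widehat T\rVert_*\leq\gamma(M)
 \Big(\sum_i|\rho_i^\ell|^2\Big)^{1/2}
 \Big(\sum_j|\tilde\rho_j^r|^2\Big)^{1/2}.
\end{equation*}
Taking expectations and using \eqref{eq:claim}, we get
\begin{equation*}
 \lVert T^{\ell,r}\rVert_*\leq C\Lambda_t2^{-|\ell-r|/2}\sqrt{t_\ell t_r}.
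\end{equation*}
Since $2\sqrt{t_\ell t_r}\leq t_\ell+t_r$, the sum over $\ell$ and $r$ is at
most $Ct\Lambda_t$.
\end{proof}

Let $R_t=\sqrt t\hs A+t\Lambda_t\op A$. For $I\subset\ens{1,\dots,N}$, define
\begin{equation*}
 Z_I=\sum_{i\in I,\,j\notin I}a_{ij}\,
 h\pr{\delta_{\xi_i}-\mu_i,\delta_{\xi_j}-\mu_j}.
\end{equation*}

\begin{Proposition}\label{prop:tail}
There is an absolute constant $C_1$ such that
$\PP\pr{\norm{Z_I}_{\Hi}>C_1R_t}\leq e^{-t}$ for each $I$ and each $t\geq1$.
\end{Proposition}

\begin{proof}
We relabel the indices so that those of $I$ come first, and work on $S^N$ with
$\PP=\mu_1\otimes\dots\otimes\mu_N$. Below, $i$ ranges over $I$ and $j$ over its
complement. Let $\sigma_j^2=\sum_ia_{ij}^2$. Indices $j$ with $\sigma_j=0$ do
not contribute and are omitted.

Suppose that $\Omega_x=\ens{\norm{Z_I}_{\Hi}>x}$ has probability at least
$e^{-t}$. It suffices to show that $x<C_1R_t$. Let
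$\QQ=\PP(\cdot\mid\Omega_x)$, and let $q_l$ be the density of the first $l$
coordinates under $\QQ$ with respect to $\mu_1\otimes\dots\otimes\mu_l$. Under
$\QQ$, the conditional law of $\xi_l$ given $\xi_1,\dots,\xi_{l-1}$ is
$\nu_l=(q_l/q_{l-1})\mu_l$, where we set $\nu_l=\mu_l$ if $q_{l-1}=0$. With
$D_l=D(\nu_l\mid\mu_l)$, the chain rule gives
\begin{equation}\label{eq:chain}
 \E_{\QQ}\sum_{l=1}^ND_l=-\log\PP(\Omega_x)\leq t.
\end{equation}
Define
\begin{equation*}
 G_j(y)=\sum_ia_{ij}h(\delta_{\xi_i}-\mu_i,\delta_y-\mu_j),\qquad
 F_j(y)=\sum_ia_{ij}h(\delta_{\xi_i}-\nu_i,\delta_y).
\end{equation*}
By bilinearity, $Z_I=Z'+Z''+Z'''$, where
\begin{gather*}
 Z'=\sum_j\pr{G_j(\xi_j)-\int G_j\,d\nu_j},\qquad
 Z''=\sum_j\int F_j\,d(\nu_j-\mu_j),\\
 Z'''=\sum_{i,j}a_{ij}h(\nu_i-\mu_i,\nu_j-\mu_j).
\end{gather*}

Under $\PP$ and given $\xi_j$, the terms of $G_j(\xi_j)$ are independent,
centered and bounded by $4|a_{ij}|$. Jensen's inequality, the bound
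$\QQ\leq e^t\PP$ and Lemma~\ref{lem:Pinelis} give
\begin{equation*}
 \E_{\QQ}\frac{\norm{G_j(\xi_j)}_{\Hi}^2}{96\sigma_j^2}
 \leq\log\E_{\QQ}\exp\pr{\frac{\norm{G_j(\xi_j)}_{\Hi}^2}{96\sigma_j^2}}
 \leq t+\log2\leq2t.
\end{equation*}
The terms of $Z'$ are martingale differences under $\QQ$, hence
\begin{equation}\label{eq:Z1}
 \E_{\QQ}\norm{Z'}_{\Hi}^2\leq\sum_j\E_{\QQ}\norm{G_j(\xi_j)}_{\Hi}^2
 \leq192\,t\hs A^2.
\end{equation}

For each fixed $y$, the terms of $F_j(y)$ are martingale differences under
$\QQ$, bounded by $2|a_{ij}|$. By Lemma~\ref{lem:Pinelis} and Fubini's theorem,
\begin{equation*}
 W_j:=\int\exp\pr{\frac{\norm{F_j(y)}_{\Hi}^2}{24\sigma_j^2}}d\mu_j(y)
 \quad\text{satisfies}\quad\E_{\QQ}W_j\leq2.
\end{equation*}
Lemma~\ref{lem:Pinsker} gives
$\norm{Z''}_{\Hi}\leq2\sqrt{24}\sum_j\sigma_j\sqrt{W_jD_j}$ at each point of
$S^N$. By the Cauchy--Schwarz inequality and \eqref{eq:chain},
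\begin{equation}\label{eq:Z2}
 \E_{\QQ}\norm{Z''}_{\Hi}\leq\sqrt{192\,t}\hs A.
\end{equation}

By \eqref{eq:chain}, \eqref{eq:Z1}, \eqref{eq:Z2} and Markov's inequality, the
two bounds
\begin{equation*}
 \sum_lD_l\leq3t,\qquad\norm{Z'}_{\Hi}+\norm{Z''}_{\Hi}\leq84\sqrt t\hs A
\end{equation*}
hold together with $\QQ$-probability at least $1/3$. In particular, they hold at
some point of $\Omega_x$. We apply Proposition~\ref{prop:nuclear} to the measures
$\nu_l$ at this point. By trace duality and \eqref{eq:regular}, for each unit
vector $w$,
\begin{equation*}
 \scal{Z'''}w\leq\op A\norm T_*\leq Ct\Lambda_t\op A.
\end{equation*}
Hence $x<\norm{Z_I}_{\Hi}\leq C_1R_t$ at this point.
\end{proof}

We can now prove \eqref{eq:upper}, assuming $A\neq0$. By \eqref{eq:regular},
$R_{sp}\leq3s^2R_p$ for $s\geq1$. Proposition~\ref{prop:tail} with $t=sp$ gives
\begin{equation*}
 \E\pr{\frac{\norm{Z_I}_{\Hi}}{3C_1R_p}}^p
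 \leq1+\int_1^\infty2ps^{2p-1}e^{-sp}\,ds\leq1+4^p.
\end{equation*}
Since $U_N=4\cdot2^{-N}\sum_IZ_I$, we get $\norm{U_N}_p\leq CR_p$. Finally,
$(U_n)_{n\leq N}$ is a martingale, and Doob's inequality gives
\eqref{eq:upper}. The second inequality in \eqref{eq:two_sided} follows, because
$\Lambda_{p,L}(h)\geq\gamma_1(h)=\norm h_\infty$.

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}

All our lower bounds come from the following construction.

\begin{Lemma}\label{lem:lower}
Let $s\geq1$ be an integer, $u\geq1$ and $p\geq\max\ens{2,su}$. Let $\mu_l$ and
$\nu_l$, $l\leq2s$, be probability measures such that $\nu_l\leq e^{3u}\mu_l$.
Let $\norm w_{\Hi}\leq1$ and
\begin{equation*}
 T=\pr{\scal{h(\nu_i-\mu_i,\nu_{s+j}-\mu_{s+j})}w}_{i,j\leq s}.
\end{equation*}
There are an independent sample, with laws among the $\mu_l$, and a strictly
upper triangular matrix $A\neq0$ such that
\begin{equation*}
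 \norm{U_N}_p\geq\frac{\norm T_*}{4e^6su}\pr{\sqrt p\hs A+p\op A}.
\end{equation*}
\end{Lemma}

\begin{proof}
Choose an orthogonal matrix $O$ such that $\sum O_{ij}T_{ij}=\norm T_*$, and let
$r=\lfloor p/(su)\rfloor\geq p/(2su)$. The sample consists of $r$ independent
blocks of law $\mu_1\otimes\dots\otimes\mu_{2s}$. The matrix $A$ is block
diagonal, with $r$ blocks
$\pr{\begin{smallmatrix}0&O\\0&0\end{smallmatrix}}$. Then $\op A=1$ and
$\hs A^2=rs\leq p$, so that $\sqrt p\hs A+p\op A\leq2p$.

The measure $\QQ=(\nu_1\otimes\dots\otimes\nu_{2s})^{\otimes r}$ satisfies
$\QQ\leq e^{6rsu}\PP\leq e^{6p}\PP$. Therefore
\begin{equation*}
 e^6\norm{U_N}_p\geq\pr{\E_{\QQ}\norm{U_N}_{\Hi}^p}^{1/p}
 \geq\E_{\QQ}\scal{U_N}w=r\norm T_*.\qedhere
\end{equation*}
\end{proof}

Let $p\geq\max\ens{2,L}$ and $k\leq\kappa(p,L)$. Put $s=Lk$ and $u=\log(ek)$, so
that $su\leq p$. With $\tau_s=\tau_s(h)$ as in \eqref{eq:tau}, choose a
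submatrix $M=\pr{\scal{h(x_i,y_j)}w}_{i,j\leq s}$ such that
$\norm M_*\geq\frac34s\tau_s$. Split $\ens{1,\dots,s}$ into $L$ groups of size
$k$, and fix $o\in S$. For $i$ in the group $\Gamma$, let
\begin{equation*}
 \lambda_i=\frac1{2k}\sum_{l\in\Gamma}(\delta_{x_l}+\delta_{y_l}),\qquad
 \mu_i=\mu_{s+i}=\frac9{10}\delta_o+\frac1{10}\lambda_i,\qquad
 \nu_i=\delta_{x_i},\quad\nu_{s+i}=\delta_{y_i}.
\end{equation*}
There are at most $L$ distinct laws $\mu_l$, and
$\nu_l\leq20k\mu_l\leq e^{3u}\mu_l$.

We expand $T$ by bilinearity. The terms without $\delta_o$ are $M$ and three
averages of $s\times s$ submatrices of $h$, with coefficients $-1/10$, $-1/10$
and $1/100$. The other terms form two matrices of rank at most one, with entries
bounded by $2\norm h_\infty$ and $\norm h_\infty$. By Lemma~\ref{lem:selection},
\begin{equation*}
 \frac{\norm T_*}s\geq\pr{\frac34-\frac{21}{100}}\tau_s-3\norm h_\infty
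 \geq\frac{\gamma_{Lk}(h)}8-3\norm h_\infty.
\end{equation*}
Lemma~\ref{lem:lower} now gives
$K_{p,L}(h)+\norm h_\infty\geq c\gamma_{Lk}(h)/\log(ek)$. Taking the maximum
over $k$ completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:char}}

The implication (iii)$\Rightarrow$(i) follows from \eqref{eq:upper}, and
(i)$\Rightarrow$(ii) is clear.

When all the $\mu_l$ equal $\mu$ in Lemma~\ref{lem:lower}, the centering only
adds two matrices of rank at most one, with entries bounded as above. Hence, if
$\nu_l\leq(es)^3\mu$ for all $l$ and $p\geq\max\ens{2,s\log(es)}$, then
\begin{equation}\label{eq:lower_iid}
 K_p(h,\mu)\geq
 \frac{\norm{\pr{\scal{h(\nu_i,\nu_{s+j})}w}_{i,j\leq s}}_*-3s\norm h_\infty}
 {4e^6s\log(es)}.
\end{equation}
Suppose that (iii) fails. By Lemma~\ref{lem:selection}, there are submatrices
$M_r$, $r\geq1$, of sizes $s_r\times s_r$ with $s_r\geq2^r$, such that
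$\norm{M_r}_*/(s_r\log(es_r))\to\infty$. Let $\lambda_r$ be the empirical measure
of the $2s_r$ points which define $M_r$, and let $\mu=\sum_r2^{-r}\lambda_r$.
For each of these points $z$, we have $\delta_z\leq2s_r^2\mu$. Thus
\eqref{eq:lower_iid} applies to each $M_r$, and (ii) fails for this $\mu$.

The last assertion follows from Theorem~\ref{thm:main} and
$\gamma_L(h)\leq\Lambda_{p,L}(h)\leq\sup_k\gamma_k(h)$.

\subsection{Proof of the results of Section~\ref{sec:appl}}

\begin{proof}[Proof of Corollary~\ref{cor:sign}]
Fix points $x_i,y_j$, $i,j\leq k$, and $w$ with $\norm w_{\Hi}\leq1$. If $g$ is a
standard Gaussian vector in their linear span, we have the classical identity
\begin{equation*}
 \scal{h_{\mathrm{sp}}(x_i,y_j)}w
 =\sqrt{\frac\pi2}\,\E\left[\scal gw\sgn\pr{\scal g{x_i}-\scal g{y_j}}\right].
\end{equation*}
Since $\gamma$ is a norm and $\E|\scal gw|\leq\sqrt{2/\pi}$,
Lemma~\ref{lem:triangle} gives $\gamma_k(h_{\mathrm{sp}})\leq2\log(ek)$. Taking
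points on a line, the same lemma gives
$\gamma_k(h_{\mathrm{sp}})\geq c\log(ek)$. Hence
$c\log(eL)\leq\Lambda_{p,L}(h_{\mathrm{sp}})\leq2\log(eL)$, and the second
assertion follows from \eqref{eq:two_sided}.

For i.i.d.\ data of law $\mu$, let $f(x)=h_{\mathrm{sp}}(\delta_x,\mu)$. This
function is centered and bounded by $1$. By antisymmetry of $A$ and of the
kernel,
\begin{equation*}
 \sum_{i<j}a_{ij}h_{\mathrm{sp}}(\xi_i,\xi_j)
 =\frac12U_N+\sum_i\Big(\sum_ja_{ij}\Big)f(\xi_i).
\end{equation*}
By \eqref{eq:upper} and Lemma~\ref{lem:Pinelis}, the $L^p$ norm of this sum is
at most $C(\sqrt{pv}+p\op A)$ for all $p\geq2$. Markov's inequality gives
\eqref{eq:sign}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Kendall}]
Submultiplicativity of $\gamma$ and Lemma~\ref{lem:triangle} give
$\gamma_k(h_d)\leq(2\log(ek))^d$. The upper bound follows from
\eqref{eq:upper}.

For the lower bound, let $q=\lfloor p^{1/(2d)}\rfloor$ and $s=q^d$, so that
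$s\log(es)\leq s^2\leq p$. Divide $[0,1]^d$ into $s$ cubes of side $1/q$, and
let $\nu_i=\nu_{s+i}$ be the uniform law on the $i$-th cube. Then
$\nu_i\leq s\mu$. The matrix $(h_d(\nu_i,\nu_{s+j}))$ is the $d$-th Kronecker
power of the matrix $S_q$ of Lemma~\ref{lem:triangle}, so its nuclear norm is at
least $s(c\log q)^d$. We conclude by \eqref{eq:lower_iid}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
Since $|Y|\leq N\norm B_\infty\hs A$, we may assume that $N\geq20$. Let $\mu$ be
uniform on $\ens{1,\dots,N}$, $\bar b_{kl}=B(\delta_k-\mu,\delta_l-\mu)$ and
$z_{ij}=\bar b_{\pi(i)\pi(j)}$. The rows and columns of $(z_{ij})$ sum to zero,
and its trace is deterministic. Put
\begin{equation*}
 V=\sum_{i\neq j}a_{ij}z_{ij},\qquad V'=\sum_{i\neq j}a_{ij}z_{ji},\qquad
 \Delta=\sum_ia_{ii}z_{ii}.
\end{equation*}
The assumption on $A$ gives $Y=V+\Delta$.

We couple $\pi$ with an i.i.d.\ sample. Independently of $\pi$, give the indices
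i.i.d.\ labels of law $\mu$, and choose a representative uniformly in each class
of equal labels. Let $f(i)$ be the representative of the class of $i$, and
$\xi_i=\pi(f(i))$. Given the classes, the values of $\xi$ on them form a uniform
injection, as do the labels. Hence the $\xi_i$ are i.i.d.\ with law $\mu$.

Fix $i\neq j$. If $f(i)\neq f(j)$, then $(f(i),f(j))$ has one of the forms
$(i,j)$, $(i,k)$, $(k,j)$, $(k,l)$, where $k,l\notin\ens{i,j}$ are distinct and,
given the form, uniformly distributed. Denote the probabilities of these forms
by $p_0,p_1,p_1,p_2$. The corresponding averages of $z_{f(i)f(j)}$ are
\begin{equation*}
 z_{ij},\quad-\frac{z_{ij}+z_{ii}}{N-2},\quad-\frac{z_{ij}+z_{jj}}{N-2},\quad
 \frac{z_{ij}+z_{ji}+2z_{ii}+2z_{jj}-\tr z}{(N-2)(N-3)}.
\end{equation*}
If $f(i)=f(j)$, the average is $z_{ii}$, $z_{jj}$ or
$(\tr z-z_{ii}-z_{jj})/(N-2)$. Since
$\sum_{i\neq j}a_{ij}(z_{ii}+z_{jj})=-2\Delta$, we obtain
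\begin{equation}\label{eq:coupling}
 \E\Big[\sum_{i\neq j}a_{ij}\bar b_{\xi_i\xi_j}\Bigm|\pi\Big]
 =(\theta+\theta')V+\theta'V'+\theta''\Delta+\text{constant},
\end{equation}
where $\theta=p_0-2p_1/(N-2)$, $\theta'\geq0$ and $|\theta''|\leq2$. The same
identity holds for $A^\top$, with $V$ and $V'$ exchanged. Similarly,
\begin{equation}\label{eq:coupling_diag}
 \E\Big[\sum_ia_{ii}\bar b_{\xi_i\xi_i}\Bigm|\pi\Big]
 =\theta_1\Delta+\text{constant},\qquad
 \theta_1=\PP(f(1)=1)-\frac{\PP(f(1)\neq1)}{N-1}.
\end{equation}
The classes of $i$ and $j$ are both singletons with probability
$(1-1/N)(1-2/N)^{N-2}\geq(1-1/N)e^{-2}$. Therefore $\theta$ and $\theta_1$ are at
least $p_0-1/(N-2)\geq1/20$.

By \eqref{eq:coupling_diag}, Jensen's inequality and Lemma~\ref{lem:Pinelis},
$\norm{\Delta-\E\Delta}_p\leq C\sqrt p\norm B_\infty\hs A$. Next, we apply
\eqref{eq:upper} to the off-diagonal parts of $A$ and $A^\top$, whose operator
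norms are at most $2\op A$. Together with \eqref{eq:coupling}, this gives
\begin{equation*}
 \theta\max\ens{\norm{V-\E V}_p,\norm{V'-\E V'}_p}
 \leq C\pr{\sqrt p\norm B_\infty\hs A+p\,\Lambda_{p,1}(B)\op A},
\end{equation*}
which proves the corollary.
\end{proof}

To justify the comment after Corollary~\ref{cor:perm}, let $P$ be the orthogonal
projection on the vectors with zero sum. Take $A=POP$, where $O$ is orthogonal
and $\tr(O^\top PS_NP)=\norm{PS_NP}_*$. Then $\op A\leq1$, and testing on
constant vectors gives $\op{A\circ S_N}\geq\norm{PS_NP}_*/N\geq c\log N-3$.

\appendix
\section{Schur multipliers}\label{app:Schur}

For a real matrix $M$, trace duality and Grothendieck's factorization theorem
give
\begin{equation}\label{eq:gamma}
 \gamma(M)=\max_{|\alpha|=|\beta|=1}\norm{D_\alpha MD_\beta}_*
 =\min\ens{\max_i|u_i|\max_j|v_j|:M_{ij}=\scal{u_i}{v_j}};
\end{equation}
see \citet[Chapter~5]{Pis01}, and \citet{LSS} for real scalars. Here $|\cdot|$
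is the Euclidean norm and $D_\alpha$ is the diagonal matrix with diagonal
$\alpha$. In particular, $\gamma(M\circ M')\leq\gamma(M)\gamma(M')$ and
$\gamma_k(h)$ is nondecreasing in $k$. Cutting $D_\alpha MD_\beta$ into $r^2$
blocks and using the Cauchy--Schwarz inequality, we also get
\begin{equation}\label{eq:blocks}
 \gamma_{rk}(h)\leq r\gamma_k(h)\qquad\text{for all integers }r,k\geq1.
\end{equation}
Define
\begin{equation}\label{eq:tau}
 \tau_k(h)=\frac1k\sup\ens{\norm M_*:M\text{ is a }k\times k
 \text{ submatrix of }h}.
\end{equation}
The proof of the next lemma uses volume sampling, as in \citet{AB} and
\citet{DWH}.

\begin{Lemma}\label{lem:selection}
If a submatrix $M$ of $h$ has at most $k$ rows or at most $k$ columns, then
$\gamma(M)\leq4\tau_k(h)$. In particular,
$\tau_k(h)\leq\gamma_k(h)\leq4\tau_k(h)$.
\end{Lemma}

\begin{proof}
The bound $\tau_k\leq\gamma_k$ follows from \eqref{eq:gamma} with constant
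$\alpha$ and $\beta$. By symmetry, we may assume that $M$ has at most $k$ rows.
Fix unit vectors $\alpha$ and $\beta$ with $D_\alpha MD_\beta\neq0$. Let $v$ be
the $j$-th column of $D_\alpha M$ with probability $\beta_j^2$, and let
$\Sigma=\E vv^\top$. Then $\tr\Sigma^{1/2}=\norm{D_\alpha MD_\beta}_*$. We work
in the range of $\Sigma$, whose dimension $r$ is at most $k$.

Let $G=\sum_{l=1}^{2k}v_lv_l^\top$, where the $v_l$ are independent copies of
$v$. We have
\begin{equation*}
 \E\det G=\frac{(2k)!}{(2k-r)!}\det\Sigma,\qquad
 \E\adj G=\frac{(2k)!}{(2k-r+1)!}\adj\Sigma.
\end{equation*}
The first identity follows from the Cauchy--Binet formula and
$\E\det(v_1,\dots,v_r)^2=r!\det\Sigma$. The second follows from the first in
dimension $r-1$, because for a unit vector $z$, $\scal{(\adj G)z}z$ is the
determinant of the compression of $G$ to $z^\perp$.

Let $\widetilde\E$ denote expectation under the density $\det G/\E\det G$. As
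$\adj G$ is positive semidefinite, we get
$\widetilde\E G^{-1}\leq\Sigma^{-1}/(2k-r+1)\leq\Sigma^{-1}/k$. If $z$ is a unit
eigenvector of $\Sigma$ with eigenvalue $\lambda$, two applications of Jensen's
inequality give
\begin{equation*}
 \widetilde\E\scal{G^{1/2}z}z\geq\widetilde\E\scal{G^{-1}z}z^{-1/2}
 \geq\sqrt{k\lambda}.
\end{equation*}
Summing over an eigenbasis, we find a matrix $M'$ made of $2k$ columns of $M$
such that $\norm{D_\alpha M'}_*\geq\sqrt k\norm{D_\alpha MD_\beta}_*$.

Now repeat the $i$-th row of $M'$ exactly $\lceil k\alpha_i^2\rceil$ times. The
resulting submatrix $M''$ of $h$ has at most $2k$ rows, and
$(M'')^\top M''\geq k(M')^\top D_\alpha^2M'$. Hence
$\norm{M''}_*\geq k\norm{D_\alpha MD_\beta}_*$. On the other hand, cutting $M''$
into at most four blocks of size at most $k\times k$ shows that
$\norm{M''}_*\leq4k\tau_k(h)$.
\end{proof}

The following estimates for triangular truncation go back to \citet{KP}.

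\begin{Lemma}\label{lem:triangle}
For real numbers $x_i,y_j$, $i,j\leq k$, we have
$\gamma\pr{(\sgn(x_i-y_j))}\leq2\log(ek)$. The matrix
$S_q=(\sgn(i-j))_{i,j\leq q}$ satisfies $\norm{S_q}_*\geq cq\log q$.
\end{Lemma}

\begin{proof}
Replace the numbers by their ranks in $\ens{0,\dots,2k-1}$, keeping ties, and
write them with $r=\lceil\log_2(2k)\rceil\leq2\log(ek)$ binary digits, the most
significant first. Then
\begin{equation*}
 \sgn(x-y)=\sum_{l=1}^r\mathbf 1_{\ens{x^{(l')}=y^{(l')}\text{ for all }l'<l}}
 \pr{\big(x^{(l)}-\tfrac12\big)-\big(y^{(l)}-\tfrac12\big)}.
\end{equation*}
By \eqref{eq:gamma}, both factors of each term have Schur multiplier norm at
most $1$. This proves the first assertion.

If $\omega^q=-1$, then $(\omega^j)_{j\leq q}$ is an eigenvector of the normal
matrix $S_q$, with eigenvalue $(\omega+1)/(\omega-1)$. Thus
$\norm{S_q}_*=\sum_{l=1}^q\left|\cot\frac{(2l-1)\pi}{2q}\right|\geq cq\log q$.
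\end{proof}

\section{Martingale and entropy inequalities}

\begin{Lemma}[{\citealp[Theorem~3.5]{Pin}}]\label{lem:Pinelis}
Let $X$ be a finite sum of $\Hi$-valued martingale differences, bounded in norm
by constants $b_i$, and let $b^2=\sum b_i^2>0$. Then
$\PP(\norm X_{\Hi}\geq x)\leq2\exp(-x^2/(2b^2))$ for $x>0$. Consequently,
$\E\exp\big(\norm X_{\Hi}^2/(6b^2)\big)\leq2$.
\end{Lemma}

The last lemma is a form of the weighted Pinsker inequality of \citet{BV}.

\begin{Lemma}\label{lem:Pinsker}
Let $\mu$ and $\nu$ be probability measures with $D=D(\nu\mid\mu)<\infty$. Let
$\varphi\geq0$ be bounded and measurable, and $W=\int e^{\varphi^2}d\mu$. Then
$\int\varphi\,d|\nu-\mu|\leq2\sqrt{DW}$.
\end{Lemma}

\begin{proof}
Let $f=d\nu/d\mu$. We have $\int(\sqrt f-1)^2d\mu\leq\min\ens{D,2}$. The entropy
inequality gives $\int\varphi^2d\nu\leq D+\log W$ and
$\int\varphi^2d\mu\leq\log W$. By the Cauchy--Schwarz inequality,
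\begin{equation*}
 \pr{\int\varphi|f-1|\,d\mu}^2\leq2(D+2\log W)\min\ens{D,2}
 \leq4D(1+\log W)\leq4DW.\qedhere
\end{equation*}
\end{proof}

\end{document}
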